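\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\ED}{\mathbf{E}^{\Delta}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A dichotomy for neighborhood contingency logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closure condition requires the neighborhoods of each state to be closed under a Boolean operation, possibly with arbitrary sets as parameters. For every finite set of closure conditions, we determine whether the contingency logic of the resulting frames is finitely axiomatizable, with modus ponens and replacement of equivalents as the only rules. This holds exactly when the logic has a canonical neighborhood function that is first-order definable, with parameters, from non-contingency. The exceptions form three explicit families and their duals, and they have no axiomatization in finitely many variables. In all other cases a single formula, which extends Kuhn's, defines the canonical function, and a strongly complete finite system can be computed. For the wider class of Horn conditions, we show that finite axiomatizability is undecidable.
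\end{abstract}

\section{Introduction}

Contingency logic has `it is non-contingent that' as its only modality. Necessity is in general not definable from it~\cite{Cresswell}, so a completeness proof has to recover what is necessary from what is non-contingent. Humberstone~\cite{Humberstone} did this for Kripke frames with an infinite system. Kuhn~\cite{Kuhn} obtained a finite system by means of a function $\lambda$, which counts $\phi$ as necessary when $\phi\vee\psi$ is non-contingent for every $\psi$. Further Kripke frame classes are treated in~\cite{FWD}, and a general theory of such operators on Kripke models is developed in~\cite{DingYang}.

Neighborhood semantics for contingency was introduced by Fan and van Ditmarsch~\cite{FanvD}. Fan~\cite{Fan18} presented eight systems for it, two of which answer questions of Bakhtiari, van Ditmarsch and Hansen~\cite{BDH}. His proofs use two canonical neighborhood functions. One takes every non-contingent proposition as a neighborhood, and the other is Kuhn's. He remarks that neither serves all eight systems, and that a third candidate, based on the almost definability schema of~\cite{FWD}, seems to fail. Frames that are merely closed under intersections escape both functions, and their logic is left open in~\cite{Fan19}.

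This raises a general question: which neighborhood conditions admit a function like Kuhn's, and can a finite system exist without one? All the conditions in~\cite{Fan18} say that neighborhoods are closed under some Boolean operation. We answer the question for every finite set of conditions of this kind. As in~\cite{Fan18}, a system has modus ponens and replacement of equivalents as its only rules. We prove that a finite complete system exists if and only if there is a first-order definable canonical function, and we give a criterion for this that can be read off the truth tables of the operations (Thm.~\ref{thm.main}). Whenever some first-order formula defines a canonical function, one fixed formula does, with suitable parameters. We also prove that no decidable criterion for finite axiomatizability exists once Boolean compounds are allowed in the premises of the conditions (Thm.~\ref{thm.undec}).

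We use Post's description of the Boolean clones~\cite{Post} and the undecidability of Datalog boundedness~\cite{GMSV}. Our reduction to Boolean algebras with a distinguished subset follows the familiar treatment of non-iterative logics~\cite{Lewis,SP}, and is close in spirit to the description of classes of Boolean functions by forbidden minors~\cite{EFHH,Pippenger}. Post's lattice is also used to classify modal fragments by their connectives, see~\cite{BCGM}. Here the language is fixed and the frames vary.

The paper is organized as follows. Section~\ref{sec.prelim} fixes the notation and states the dividing line. Section~\ref{sec.canon} relates canonical functions to finite systems. Sections~\ref{sec.wild} and~\ref{sec.tame} treat the two sides of the dichotomy. Section~\ref{sec.horn} proves the undecidability result, and Section~\ref{sec.concl} concludes.

\section{Preliminaries}\label{sec.prelim}

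The language $\mathcal{L}(\Delta)$ is built from countably infinitely many variables by
$$\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\Delta\phi.$$
A neighborhood frame $\lr{S,N}$ consists of a nonempty set $S$ and a map $N:S\to\Pow(\Pow(S))$. A model $\M$ adds a valuation. Writing $\phi^\M$ for the truth set of $\phi$, the modal clause is
$$\M,s\vDash\Delta\phi\iff\phi^\M\in N(s)\text{ or }S\setminus\phi^\M\in N(s).$$
The system $\ED$ has all tautologies and $\Delta\phi\lra\Delta\neg\phi$ as axioms. Its rules are modus ponens and RE$\Delta$: from $\phi\lra\psi$ infer $\Delta\phi\lra\Delta\psi$. By a \emph{system} we always mean $\ED+\Gamma$, which has all substitution instances of the formulas in $\Gamma$ as further axioms, and no further rules. A logic is \emph{finitely axiomatizable} if it is $\ED+\Gamma$ for a finite $\Gamma$. It is \emph{axiomatizable in finitely many variables} if it is $\ED+\Gamma$ for a set $\Gamma$ in which only finitely many variables occur.

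Boolean algebras are assumed nontrivial. We write $x\setminus y$ for $x\land\neg y$, $\oplus$ for symmetric difference, and $\neg N$ for $\{\neg x\mid x\in N\}$. Boolean terms are identified with the functions they define.

\begin{definition}
A \emph{Horn condition} is an expression $t_1,\dots,t_n\Rightarrow t$, where $n\geq0$ and $t_1,\dots,t_n,t$ are Boolean terms. A subset $N$ of a Boolean algebra $B$ satisfies it if, under every assignment in $B$, $t_1,\dots,t_n\in N$ implies $t\in N$.

A \emph{closure condition} is a Horn condition whose premises are distinct variables $x_1,\dots,x_n$. We denote it by its conclusion $f(\bar x;\bar y)$, and call the remaining variables $\bar y$ its \emph{parameters}.
\end{definition}

A Horn condition corresponds to the axiom $\Box t_1\land\dots\land\Box t_n\to\Box t$. The four properties used in~\cite{Fan18} are closure conditions:
$$(n):\ 1,\qquad (i):\ x_1\land x_2,\qquad (s):\ x_1\vee y,\qquad (c):\ \neg x_1.$$

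Throughout, $\Sigma$ is a finite set of Horn conditions. A set is \emph{$\Sigma$-closed} if it satisfies all of them. Intersections of $\Sigma$-closed sets are $\Sigma$-closed, and so are preimages under homomorphisms, in particular restrictions to subalgebras. A \emph{$\Sigma$-frame} is a frame in which every $N(s)$ is $\Sigma$-closed in $\Pow(S)$, and $\Log(\Sigma)$ is the set of $\mathcal{L}(\Delta)$-formulas valid on all $\Sigma$-frames.

The \emph{dual} of a closure condition $f$ is $\neg f(\neg\bar x;\bar y)$. If $\Sigma^d$ is the set of duals of the members of $\Sigma$, then $N$ is $\Sigma$-closed iff $\neg N$ is $\Sigma^d$-closed. Hence $\Log(\Sigma)=\Log(\Sigma^d)$.

\begin{definition}\label{def.wild}
A finite set $\Sigma$ of closure conditions is \emph{wild} if some member is neither a constant nor one of its variables $x_i$, and $\Sigma$ or $\Sigma^d$ has one of the following properties.
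\begin{itemize}
\item[(W1)] Every member is a constant or a conjunction of some of the $x_i$.
\item[(W2)] Every member $f$ is independent of its parameters, is monotone, and satisfies $f(\bar x)\land f(\neg\bar x)=0$.
\item[(W3)] Every member $f$ satisfies $x_1\land\dots\land x_n\leq f(\bar x;\bar y)\leq x_i$ for some $i$.
\end{itemize}
Otherwise $\Sigma$ is \emph{tame}.
\end{definition}

We will prove that, for closure conditions, $\Log(\Sigma)$ is finitely axiomatizable exactly when $\Sigma$ is tame. Here are some instances, with $\maj$ the ternary majority function.
\[
\begin{array}{|l|c|}
\hline
\text{closure conditions}&\text{finitely axiomatizable}\\
\hline
\text{any finite set containing $(s)$ or $(c)$}&\text{yes}\\
x_1\land x_2\text{ and }x_1\vee x_2&\text{yes}\\
x_1\to x_2&\text{yes}\\
x_1\oplus x_2&\text{yes}\\
x_1\land x_2,\text{ with or without }(n)&\text{no, by (W1)}\\
\maj&\text{no, by (W2)}\\
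x_1\land(x_2\vee y)&\text{no, by (W3)}\\
\hline
\end{array}
\]

A \emph{clone} is a set of Boolean functions containing the projections and closed under composition. If no member of $\Sigma$ depends on a parameter, then $\Sigma$-closed sets are closed under the clone generated by $\Sigma$, where constants count as unary functions. Let $E$ and $T$ be the clones of the functions described in (W1) and (W2), respectively; $T$ is called $S_{11}^2$ in~\cite{BCRV}. We need four facts about an arbitrary clone $C$, all contained in Post's classification~\cite{Post,BCRV}.
\begin{itemize}
\item[(P1)] If $C$ contains neither $x_1\vee(x_2\setminus x_3)$ nor its dual, then its members are all affine, all self-dual, or all monotone.
\item[(P2)] If its members are all self-dual, but neither all affine nor all monotone, then $C$ contains $\maj$ and $x_1\oplus x_2\oplus x_3$.
\item[(P3)] If its members are all monotone, then $C$ contains both $\land$ and $\vee$, or else $C$ or its dual is included in $E$ or in $T$.
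\item[(P4)] If $C\subseteq T$ and $C\not\subseteq E$, then $C$ contains $\maj$ or $x_1\land(x_2\vee x_3)$.
\end{itemize}

\section{Canonical functions and finite systems}\label{sec.canon}

This section applies to any finite set $\Sigma$ of Horn conditions. The operator $\Delta$ sees only $N(s)\cup\neg N(s)$, and the task is to recover a suitable $N(s)$ from this set.

\begin{definition}
A \emph{profile} is a pair $(B,D)$, where $B$ is a Boolean algebra and $D=\neg D\subseteq B$. A \emph{lift} of it is a $\Sigma$-closed $N\subseteq B$ with $N\cup\neg N=D$. The profile is \emph{liftable} if it has a lift. It is \emph{$k$-liftable} if $(A,D\cap A)$ is liftable for every subalgebra $A$ generated by at most $k$ elements.
\end{definition}

The second part of the next lemma plays the role of supplementation.

\begin{lemma}\label{lem.compact}
(a) A profile is liftable iff it is $k$-liftable for all $k$.

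(b) If $N$ is $\Sigma$-closed in a subalgebra $A$ of $B$, then $N=N'\cap A$ for some $N'$ that is $\Sigma$-closed in $B$.
\end{lemma}

\begin{proof}
Use one propositional letter for each element of $B$, saying that it belongs to the set sought. In both parts the requirements are propositional formulas, so by compactness it suffices to meet finitely many of them. This gives (a), as lifts restrict to subalgebras. It also reduces (b) to finite $A$. In that case, choosing an ultrafilter of $B$ through each atom of $A$ yields a homomorphism $h:B\to A$ that is the identity on $A$, and we take $N'=h^{-1}[N]$.
\end{proof}

For $k\geq1$, let $F_k$ be the finite algebra of Boolean terms in $p_1,\dots,p_k$. Define
$$\mathrm{H}_k:\qquad\bigvee_{N\subseteq F_k\ \Sigma\text{-closed}}\Big(\bigwedge_{t\in N\cup\neg N}\Delta t\ \land\bigwedge_{t\in F_k\setminus(N\cup\neg N)}\neg\Delta t\Big).$$

For a consistent system $\Lambda$, let $S^c$ be the set of its maximal consistent sets, and let $|\phi|=\{s\in S^c\mid\phi\in s\}$. These sets form a countable Boolean algebra $B_\Lambda$. It is atomless, since a fresh variable splits any consistent formula. The \emph{canonical profiles} of $\Lambda$ are the pairs $(B_\Lambda,D_s)$, where $s\in S^c$ and $D_s=\{|\phi|\mid\Delta\phi\in s\}$. By RE$\Delta$, we have $|\phi|\in D_s$ iff $\Delta\phi\in s$.

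\begin{lemma}\label{lem.canon}
(a) A frame validates $\mathrm{H}_k$ iff all the profiles $(\Pow(S),N(s)\cup\neg N(s))$ are $k$-liftable.

(b) If $\Lambda$ proves $\mathrm{H}_k$, then its canonical profiles are $k$-liftable.

(c) If all canonical profiles of $\Lambda$ are liftable, then $\Lambda$ is strongly complete for the $\Sigma$-frames.
\end{lemma}

\begin{proof}
Let $h:F_k\to B$ be a homomorphism with image $A$. When $\Delta$ is read as membership in $D$, the corresponding instance of $\mathrm{H}_k$ says that $(F_k,h^{-1}[D])$ is liftable. This is equivalent to liftability of $(A,D\cap A)$. For one direction take the preimage of a lift under $h$. For the other take the preimage under a homomorphism $e:A\to F_k$ with $he=\mathrm{id}$, which exists as the algebras are finite. This proves (a) and (b).

For (c), choose a lift of each $D_s$ and extend it by Lemma~\ref{lem.compact}(b) to a $\Sigma$-closed $N^c(s)\subseteq\Pow(S^c)$. Put $V^c(p)=|p|$. Then $\Delta\phi\in s$ iff $|\phi|\in N^c(s)$ or $|\neg\phi|\in N^c(s)$. By induction, $\phi^{\M^c}=|\phi|$ in the resulting model $\M^c$.
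\end{proof}

By Lemmas~\ref{lem.compact} and~\ref{lem.canon}, an infinite system is always available.

\begin{proposition}\label{prop.infinite}
$\ED+\{\mathrm{H}_k\mid k\geq1\}$ is sound and strongly complete for the $\Sigma$-frames.
\end{proposition}

We now say what it is to have a function like Kuhn's. The first-order language of profiles has the Boolean operations, equality, and a predicate for $D$.

\begin{definition}\label{def.fo}
A formula $\lambda(x,\bar z)$ of this language is a \emph{first-order canonical function} for $\Sigma$ if, for every canonical profile $(B,D_s)$ of $\Log(\Sigma)$, there is a tuple $\bar c$ in $B$ such that $\lambda(x,\bar c)$ defines a lift of $(B,D_s)$.
\end{definition}

The two functions of~\cite{Fan18} are given by $x\in D$ and by $\forall y\,(x\vee y\in D)$.

\begin{proposition}\label{prop.chain}
Each of the following statements implies the next.
\begin{enumerate}
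\item[(1)] $\Sigma$ has a first-order canonical function.
\item[(2)] For some $k$, $\ED+\mathrm{H}_k$ is sound and strongly complete for the $\Sigma$-frames.
\item[(3)] $\Log(\Sigma)$ is finitely axiomatizable.
\item[(4)] $\Log(\Sigma)$ is axiomatizable in finitely many variables.
\item[(5)] For some $k$, every $k$-liftable profile of the form $(\Pow(S),D)$ is liftable.
\end{enumerate}
Given $\Sigma$ and a first-order canonical function for it, a number $k$ as in (2) can be computed.
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$. Let $\Lambda=\Log(\Sigma)$. We first show that every liftable profile $(B_\Lambda,D)$ is canonical. Take the model $\M^c$ from Lemma~\ref{lem.canon}(c), and extend a lift of $D$ to a $\Sigma$-closed $N_*\subseteq\Pow(S^c)$. Add a new state $*$ with the family $N_*$, and replace every neighborhood family by its preimage under $X\mapsto X\cap S^c$. This gives a model $\M$ on a $\Sigma$-frame, and $\phi^\M\cap S^c=|\phi|$ by induction. The set $s$ of formulas true at $*$ is maximal consistent, and $D_s=D$.

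Let $\gamma$ be the first-order sentence saying that some instance of the canonical function defines a lift. Let $\theta_k$ be a first-order sentence expressing $k$-liftability. All countable atomless Boolean algebras are isomorphic, so every countable atomless liftable profile satisfies $\gamma$. By Lemma~\ref{lem.compact}(a) and the L\"owenheim--Skolem theorem, $\gamma$ follows from the axioms of atomless profiles together with all $\theta_k$. By compactness one $\theta_k$ suffices, and it can be found by enumerating first-order proofs. The canonical profiles of $\ED+\mathrm{H}_k$ are atomless and satisfy $\theta_k$. Hence they are liftable, and Lemma~\ref{lem.canon}(c) applies.

$(2)\Rightarrow(3)\Rightarrow(4)$ is trivial.

$(4)\Rightarrow(5)$. Suppose that the axioms use only $p_1,\dots,p_k$, and let $(\Pow(S),D)$ be $k$-liftable. Let $\mathcal{F}$ be the frame on $S$ with $N(s)=D$ for all $s$, and fix a valuation $V$. Each $\Delta\phi$ is true everywhere or nowhere. So the truth sets of formulas in $p_1,\dots,p_k$ lie in the subalgebra $A$ generated by $V(p_1),\dots,V(p_k)$. Extend a lift of $(A,D\cap A)$ to a $\Sigma$-closed family in $\Pow(S)$, and assign this family to every state. We obtain a model on a $\Sigma$-frame in which these formulas have the same truth sets as before. Thus $\mathcal{F}$ validates the axioms, hence all of $\Log(\Sigma)$, hence every $\mathrm{H}_n$. By Lemmas~\ref{lem.canon}(a) and~\ref{lem.compact}(a), the profile is liftable.
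\end{proof}

\section{Conditions excluding a canonical function}\label{sec.wild}

In this section, we show that statement (5) of Prop.~\ref{prop.chain} fails for wild $\Sigma$. Since $\Sigma$ and $\Sigma^d$ have the same liftable profiles, we may assume that $\Sigma$ itself has one of (W1)--(W3). Fix $k$, and let $S=\{1,\dots,n\}$ for a large $n$.

\begin{lemma}\label{lem.w13}
If $\Sigma$ is wild and satisfies (W1) or (W3), then some profile on $\Pow(S)$ is $k$-liftable but not liftable.
\end{lemma}

\begin{proof}
First, $\Sigma$-closed sets are closed under $\land$. Under (W1), identify variables in a proper conjunction. Under (W3), take $f\in\Sigma$ with $f\leq x_i$ and $f\neq x_i$. There are $0/1$-tuples $\bar r,\bar b$ with $r_i=1$ and $f(\bar r;\bar b)=0$. Substitute $x$ for each $x_j$ with $r_j=1$, $x'$ for the other $x_j$, and $\bar b$ for the parameters. The result lies between $x\land x'$ and $x$ and vanishes at $(1,0)$, so it is $x\land x'$.

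Let $n\geq4$ and $n>2^k$. Put $D_0=\{X\mid2\leq|X|\leq n-2\}$. Let $D=D_0\cup\{\emptyset,S\}$ in case (W1), and $D=D_0$ in case (W3).

Suppose that $N$ is a lift of $D$. No singleton is in $N$, so the two-element sets in $N$ are pairwise disjoint. For each $j\geq2$, there is therefore a two-element subset of $\{2,\dots,n\}$ that contains $j$ and is not in $N$. Its complement is in $N$. The intersection of these complements is $\{1\}$, a contradiction.

A subalgebra $A$ with $k$ generators has an atom $U$ with $|U|\geq2$. Put $N_0=\{X\in A\cap D_0\mid U\subseteq X\}$. Then $N_0\cup\neg N_0=A\cap D_0$. In case (W3), applying a member of $\Sigma$ to sets in $N_0$, with parameters in $A$, gives a set between $U$ and one of the arguments. So $N_0$ is a lift of $(A,D\cap A)$. In case (W1), $N_0\cup\{\emptyset,S\}$ is a lift.
\end{proof}

Case (W2) needs a different profile. It resembles a closed band, which becomes liftable as soon as it is cut at any one place.

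\begin{lemma}\label{lem.w2}
If $\Sigma$ satisfies (W2) but not (W1), then some profile on $\Pow(S)$ is $k$-liftable but not liftable.
\end{lemma}

\begin{proof}
Let $n\geq8$ and $n-1>2^{2^k}$. Put
$$P_i=\{1,\dots,i\}\quad(0\leq i\leq n),\qquad Q_i=\{1,\dots,i-1,i+1\}\quad(1\leq i<n).$$
Let $D$ consist of these sets, the set $\{1,n\}$, and their complements. The reflection $i\mapsto n+1-i$ preserves $D$ and sends $Q_i$ to $\neg Q_{n-i}$. Up to reflection, the nonempty members of $D$ with at most three elements are
$$\{1\},\ \{2\},\ \{1,2\},\ \{1,3\},\ \{1,n\},\ \{1,2,3\},\ \{1,2,4\}.$$

\emph{The profile is not liftable.} By (P4), a lift would be closed under $x_1\land(x_2\vee x_3)$ or under $\maj$. In the latter case, $N$ and $\neg N$ are both closed under $\maj$, and one of them contains $\emptyset$. That one is closed under $\maj(x_1,x_2,0)=x_1\land x_2$, hence under $x_1\land\maj(x_1,x_2,x_3)=x_1\land(x_2\vee x_3)$. So in either case there is a set $N$ with $N\cup\neg N=D$ that is closed under $x_1\land(x_2\vee x_3)$, and in particular under $\land$.

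For $2\leq i\leq n-3$, neither $Q_i\setminus Q_{i+1}=\{i+1\}$ nor $Q_{i+1}\setminus Q_i=\{i,i+2\}$ is in $D$. Hence $N$ contains all of $Q_2,\dots,Q_{n-2}$ or all of their complements. By reflection we may assume the former. Since $Q_2\setminus\{1,n\}=\{3\}\notin D$, we get $\{1,n\}\in N$. If $Q_{n-1}\in N$, then $N$ contains
$$Q_{n-1}\cap(Q_2\cup\{1,n\})=\{1,3,n\}.$$
Otherwise $\neg Q_{n-1}=\{n-1\}\in N$, and $N$ contains
$$Q_{n-2}\cap(Q_2\cup\{n-1\})=\{1,3,n-1\}.$$
Neither set is in $D$, a contradiction.

\emph{The profile is $k$-liftable.} A subalgebra $A$ with $k$ generators omits some $Q_i$. Let $N$ be the family of all $X\subseteq S$ such that, for all $j,l\in S$:
\begin{itemize}
\item if $j+2\leq l\leq i$ and $l\in X$, then $j\in X$;
\item if $i<j\leq l-2$ and $j\in X$, then $l\in X$;
\item if $j\leq i<l$ and $(j,l)\neq(1,n)$, then $j\notin X$ or $l\notin X$.
\end{itemize}
Monotone functions preserve requirements of the first two kinds, and functions in $T$ preserve those of the third kind. So $N$ is $\Sigma$-closed. Its members contained in $P_i$ are the $P_j$ with $j\leq i$ and the $Q_j$ with $j<i$. Its members disjoint from $P_i$ are the $\neg P_j$ with $j\geq i$ and the $\neg Q_j$ with $j>i$. Its only other member is $\{1,n\}$. Thus $N\cup\neg N$ is included in $D$ and misses at most $Q_i$ and $\neg Q_i$. Therefore $N\cap A$ is a lift of $(A,D\cap A)$.
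\end{proof}

Together with Prop.~\ref{prop.chain}, the two lemmas give the following result.

\begin{theorem}\label{thm.wild}
If $\Sigma$ is a wild set of closure conditions, then $\Log(\Sigma)$ is not axiomatizable in finitely many variables, and $\Sigma$ has no first-order canonical function.
\end{theorem}

\section{Conditions admitting a canonical function}\label{sec.tame}

In this section, $\Sigma$ consists of closure conditions, $N$ is a nonempty subset of a Boolean algebra $B$, and $D=N\cup\neg N$. We use five ways of defining a set from $D$:
\[
\begin{array}{lcl}
\lambda_1&=&D,\\
\lambda_2&=&\{x\mid x\vee y\in D\text{ for all }y\in B\},\\
\lambda_3&=&\{x\mid x\vee y_1\vee y_2\vee y_3\in D\text{ for all }y_1,y_2,y_3\in D\},\\
\lambda_4(a)&=&\{x\in D\mid x\setminus a\notin D\},\\
\lambda_5(P)&=&D\setminus\neg G_6.
\end{array}
\]
In the last line, $P$ is a set of at most nine elements of $B$, $G_0=\emptyset$, and
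$$G_{i+1}=G_i\cup\{x\in D\mid(y\setminus x)\vee y'\notin D\text{ for some }y,y'\in G_i\cup P\cup\{0,1\}\}.$$
All five are first-order definable, with $a$ and the elements of $P$ as parameters. The first two are those of~\cite{Fan18}.

We begin by showing that Kuhn's function inherits every closure condition. For $(i)$ and $(n)$, corresponding facts are proved separately in~\cite{Fan18}.

\begin{lemma}\label{lem.kuhn}
Let $A$ be a subalgebra of $B$, and let $N\subseteq A$ be upward closed and $\Sigma$-closed in $A$. Put $K=\{x\in A\mid x\vee y\in D\text{ for all }y\in A\}$. Then $N\subseteq K\subseteq D$, and $K$ is $\Sigma$-closed in $A$. If $A=B$, then $K=\lambda_2$. If $N$ generates $A$, then $K=\lambda_3$.
\end{lemma}

\begin{proof}
The inclusions and the claim about $\lambda_2$ are clear. Note that $J=\neg N$ is downward closed in $A$ and contains $0$. For $c\in A\setminus D$, put $N_c=\{x\in A\mid x\vee c\in N\}$. We claim that
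$$K=\bigcap_{c\in A\setminus D}N_c,$$
an empty intersection being $A$. If $x\in K$, then $x\vee c\in D$, and $x\vee c\notin J$ because $c\notin J$. So $x\in N_c$. If $x\in A\setminus K$, then $x\leq c$ for some $c\in A\setminus D$, and $x\notin N_c$. This proves the claim. Each $N_c$ is $\Sigma$-closed in $A$, because $N$ is upward closed and
$$f(x_1,\dots,x_n;\bar y)\vee c=f(x_1\vee c,\dots,x_n\vee c;\bar y)\vee c.$$
Hence $K$ is $\Sigma$-closed in $A$.

Suppose that $N$ generates $A$. Clearly $K\subseteq\lambda_3$. Let $x\in\lambda_3$. As $0\in D$, we have $x\in D$, and we may assume $x\in J$. If $1$ is a join of three elements of $J$, then so is every element of $A$, and $x\in K$.

Otherwise, let $I$ be the ideal of $A$ formed by the finite joins of elements of $J$. We show by induction on the length of the join that $x\vee w\in J$ for all $w\in I$. Let $x\vee w\in J$ and $j\in J$. Then $x\vee w\vee j\in D$, since $x\in\lambda_3$. If this element were in $N$, its complement, $x\vee w$ and $j$ would be three elements of $J$ with join $1$. So it is in $J$, as required. Next, $\neg(x\vee\neg w)\leq x\vee w$, so $x\vee\neg w\in N$ for $w\in I$. As $J$ generates $A$, we have $A=I\cup\neg I$. Thus $x\in K$.
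\end{proof}

\begin{lemma}\label{lem.disjoint}
Suppose that $N$ is closed under $\vee$, contains neither $0$ nor $1$, and has no infinite subset of pairwise disjoint elements. Then $N=\lambda_4(a)$ for some $a$.
\end{lemma}

\begin{proof}
Let $a\in N$ be the join of a maximal family of pairwise disjoint elements of $N$. If $x\in N$, then $x\setminus a\notin N$ by maximality. Also $\neg(x\setminus a)\notin N$, since its join with $x$ is $1$. So $x\setminus a\notin D$. If $x\in\neg N$, then $x\setminus a=\neg(\neg x\vee a)\in D$.
\end{proof}

The hardest case is that of lattices, where a profile may have infinitely many lifts. We propagate an orientation along the edges of a partial order, somewhat as in Gallai's forcing relation for comparability graphs~\cite{Gallai}. The point is that six rounds always suffice.

\begin{lemma}\label{lem.lattice}
Let $N$ be a sublattice of $B$ containing $0$ and $1$. Then for some $P\subseteq N$ with at most nine elements, $\lambda_5(P)$ is a sublattice and $N\subseteq\lambda_5(P)\subseteq D$.
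\end{lemma}

\begin{proof}
Let $A$ be the subalgebra generated by $N$. Regard its elements as sets of \emph{points}, the ultrafilters of $A$. Put $p\leq q$ if every member of $N$ containing $p$ contains $q$. This is a partial order, and $N$ consists exactly of the upward closed members of $A$~\cite{Priestley}. If $U,V$ are finite sets of points and no $u\in U$, $v\in V$ satisfy $u\leq v$, then some member of $N$ includes $U$ and is disjoint from $V$.

An \emph{edge} is a pair $(p,q)$ with $p<q$. An element $x\in A$ \emph{violates} it if $p\in x$ and $q\notin x$, and \emph{separates} it if $p\notin x$ and $q\in x$. Thus $x\notin D$ iff $x$ violates some edge and separates some edge. An edge is \emph{$i$-certified} if every $x\in N$ that separates it lies in $G_i$. Enlarging $P$ or $i$ preserves this property.

Call edges $(p,q)$ and $(r,s)$ \emph{linked} if the pairs $p,r$ and $q,s$ are both comparable or both incomparable. Equal points count as comparable.

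\medskip\noindent\emph{Claim 1. If $(p,q)$ is $i$-certified and linked to $(r,s)$, then $(r,s)$ is $(i+1)$-certified. If the two edges are linked by incomparability, then $(r,s)$ can also be made $1$-certified by putting two elements of $N$ into $P$, whether or not $(p,q)$ is certified.}

Let $x\in N$ separate $(r,s)$. In the incomparable case, choose $y,y'\in N$, independently of $x$, with
$$q,r\in y,\quad p\notin y,\qquad q\in y',\quad p,s\notin y'.$$
Then $(y\setminus x)\vee y'$ violates $(r,s)$ and separates $(p,q)$, so it is not in $D$. Both $y$ and $y'$ separate $(p,q)$. This gives both assertions.

In the comparable case, choose $y\in N$ separating $(p,q)$, so that $y\in G_i$. If $x$ separates $(p,q)$, then $x\in G_i$. If $p,q\in x$, then $r<p$, and $\neg x\vee y$ violates $(r,p)$ and separates $(p,q)$. If $p,q\notin x$, then $q<s$, and $y\setminus x$ violates $(q,s)$ and separates $(p,q)$. In each case $x\in G_{i+1}$.

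\medskip
Call $(p,q)$ \emph{short} if $p$ is minimal and $q$ is maximal, and \emph{long} otherwise.

\medskip\noindent\emph{Claim 2. With one element in $P$, all long edges can be made $5$-certified.}

If there is a long edge, fix a chain $u<v<w$, and put into $P$ some $y\in N$ separating $(v,w)$. For $x\in N$ separating $(u,v)$, the element $\neg x\vee y$ contains $u$ and $w$ but not $v$, so it is not in $D$. Thus $(u,v)$ is $1$-certified.

Let $u'<v'<w'$ be any chain. Note that $(u,v)$ is linked to $(v,w)$, and $(u',v')$ to $(v',w')$. We show that $(u',v')$ is at most three links away from $(u,v)$. If $v\leq v'$, then $(u,v)$ is linked to $(v',w')$. If $v'<v$, then $(v,w)$ is linked to $(u',v')$. Now let $v,v'$ be incomparable. If $u,u'$ are incomparable, then $(u,v)$ is linked to $(u',v')$. If $w,w'$ are incomparable, then $(v,w)$ is linked to $(v',w')$. Otherwise $(u,v)$ and $(u',v')$ are both linked to $(\min(u,u'),\max(w,w'))$.

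By Claim 1, $(u',v')$ and $(v',w')$ are $5$-certified. Every long edge has one of these two forms.

\medskip
Call short edges $(p,q)$ and $(r,s)$ \emph{partners} if $p\neq r$ and $q\neq s$. Partners are linked by incomparability.

\medskip\noindent\emph{Claim 3. With eight elements in $P$, all short edges that have a partner can be made $2$-certified.}

Fix partners $(p_1,q_1)$ and $(p_2,q_2)$, if there are any. Among the four pairs $(p_i,q_j)$, make $1$-certified each one that is an edge with a partner, using Claim 1. Every short edge outside these four is a partner of $(p_1,q_1)$ or of $(p_2,q_2)$, and so is $2$-certified.

\medskip
Let $P$ consist of the elements chosen in Claims 2 and 3.

\medskip\noindent\emph{Claim 4. Every $c\in A\setminus D$ violates a $6$-certified edge.}

Let $c$ violate $(p,q)$ and separate $(r,s)$. Then $p\neq r$ and $q\neq s$. If $(p,q)$ is long, use Claim 2. If both edges are short, use Claim 3. So let $(p,q)$ be short and $(r,s)$ long. If $p,r$ are comparable, then $p<r$, and $c$ violates the long edge $(p,r)$. If $q,s$ are comparable, then $s<q$, and $c$ violates the long edge $(s,q)$. Otherwise $(p,q)$ is linked to $(r,s)$, and is $6$-certified by Claims 1 and 2.

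\medskip
Finally, let $L$ be the set of elements of $A$ that violate no $6$-certified edge. It is a sublattice including $N$, and $L\subseteq D$ by Claim 4. Hence $L\cup\neg L=D$. By induction, $G_i\subseteq L\setminus\neg L$: if $y,y'\in L$ and $(y\setminus x)\vee y'\notin D$, then $\neg x\notin L$, so $x\in L$ whenever $x\in D$. Therefore $L\subseteq D\setminus\neg G_6$. Conversely, if $x\in D\setminus L$, then $\neg x$ is in $N$ and separates a $6$-certified edge, so $x\in\neg G_6$. Thus $L=\lambda_5(P)$.
\end{proof}

It remains to show that these lemmas cover all tame sets. We first deal with parameters.

\begin{lemma}\label{lem.param}
If some $f\in\Sigma$ depends on a parameter, then all $\Sigma$-closed sets are closed under $x_1\vee(x_2\land y)$, or all are closed under $x_1\land(x_2\vee y)$.
\end{lemma}

\begin{proof}
Choose $0/1$-tuples with $f(\bar r;\bar b)=0$ and $f(\bar r;\bar b')=1$. Substitute $x_1$ for the $x_j$ with $r_j=1$, and $x_2$ for the others. For the $l$-th parameter substitute $(b'_l\land e)\vee(b_l\setminus e)$, where $e=x_1\land\neg x_2\land y$. All $\Sigma$-closed sets are closed under the resulting function $g(x_1,x_2;y)$. We have $g(1,0;y)=y$, while the values at $(1,1)$, $(0,1)$ and $(0,0)$ are independent of $y$. There are four possibilities for $g(x,x;y)$.
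\begin{itemize}
\item It is $x$. Then $g$ is $x_2\vee(x_1\land y)$ or $x_1\land(x_2\vee y)$.
\item It is $0$. Then we also get closure under $g(x,0;y)=x\land y$.
\item It is $1$. Then we also get closure under $g(1,x;y)=x\vee y$.
\item It is $\neg x$. Then $g(x,\neg x;y)$ is $x\land y$ or $\neg x\vee y$, so we get closure under $x\land y$ or $x\vee y$.
\end{itemize}
Closure under $x\vee y$ gives the first alternative, and closure under $x\land y$ gives the second.
\end{proof}

\begin{theorem}\label{thm.tame}
Let $\Sigma$ be a tame set of closure conditions. Every liftable profile has a lift of the form $\lambda_i$ or $\neg\lambda_i$, for some $i\leq5$ and suitable parameters.
\end{theorem}

\begin{proof}
Let $N$ be a lift of $(B,D)$. If $N=\emptyset$, take $\lambda_1$. So assume $N\neq\emptyset$. The statement is invariant under passing to $\Sigma^d$ and $\neg N$. If no member of $\Sigma$ depends on a parameter, let $C$ be the clone generated by $\Sigma$.

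\medskip\noindent\emph{Case 1: some member of $\Sigma$ depends on a parameter, or $C$ contains $x_1\vee(x_2\setminus x_3)$ or its dual.}

Let $A=B$ in the first situation, and let $A$ be the subalgebra generated by $N$ in the second. In both situations, a set that is $\Sigma$-closed in $A$ is $\Sigma$-closed in $B$. After dualizing if necessary, we have
\begin{equation}\label{eq.star}
x\vee(x'\land y)\in N\quad\text{for all }x,x'\in N\text{ and }y\in A.
\end{equation}
In the first situation this is Lemma~\ref{lem.param}. In the second, write $d$ for $x_1\vee(x_2\setminus x_3)$, fix $x,x'\in N$, and let $Y=\{y\mid x\vee(x'\land y)\in N\}$. Then $\neg N\subseteq Y$. The set $Y$ is closed under joins, because $d(z,z',z)=z\vee z'$. It is closed under complements, because $d(x,x',x\vee(x'\land y))=x\vee(x'\land\neg y)$. So $A\subseteq Y$.

If $1\in N$, then $N$ is upward closed in $A$ by~\eqref{eq.star}, and Lemma~\ref{lem.kuhn} shows that $\lambda_2$ or $\lambda_3$ is a lift. If $0\in N$, then $N$ is downward closed in $A$. Applying the same lemma to $\neg N$ and $\Sigma^d$ shows that $\neg\lambda_2$ or $\neg\lambda_3$ is a lift.

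Now suppose $0,1\notin N$. By~\eqref{eq.star}, $N$ is closed under $\vee$. For every $f\in\Sigma$ and every $0/1$-tuple $\bar b$ we have $f(\bar0;\bar b)=0$. Otherwise $f(x,\dots,x;\bar b)$ would be $1$ or $\neg x$, and $N$ would contain $1$. So $f\leq x_1\vee\dots\vee x_n$.

In the present case $\Sigma$ does not consist of constants and variables $x_i$, so tameness implies that $\Sigma^d$ fails (W3). Hence some $f\in\Sigma$ lies above none of $x_1,\dots,x_n$. For each $j\leq n$, choose $0/1$-tuples $\bar r^j,\bar b^j$ with $r^j_j=1$ and $f(\bar r^j;\bar b^j)=0$. Suppose that $a_1,\dots,a_n\in N$ are pairwise disjoint, and put
$$x_i=\bigvee\{a_j\mid r^j_i=1\}\in N,\qquad y_l=\bigvee\{a_j\mid b^j_l=1\}.$$
Then $f(\bar x;\bar y)$ is disjoint from each $a_j$, and it lies below $a_1\vee\dots\vee a_n$. So $0\in N$, a contradiction. By Lemma~\ref{lem.disjoint}, $N=\lambda_4(a)$ for some $a$.

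\medskip
Outside Case 1, fact (P1) leaves three cases.

\medskip\noindent\emph{Case 2: all members of $C$ are affine.} Negating an argument of an affine function either preserves or negates its value. So $D$ is $\Sigma$-closed, and $\lambda_1$ is a lift.

\medskip\noindent\emph{Case 3: all members of $C$ are self-dual, but neither all affine nor all monotone.} Fix $a\in N$. Self-dual functions commute with the map $x\mapsto x\oplus a$. By (P2), the set $R=\{x\oplus a\mid x\in N\}$ is closed under $\maj$ and $x_1\oplus x_2\oplus x_3$. As $0\in R$, it is closed under $\land$ and $\oplus$. So $R\cup\neg R$ is a subalgebra. Its image under $x\mapsto x\oplus a$ is $D$, which is therefore closed under all self-dual functions. Again $\lambda_1$ is a lift.

\medskip\noindent\emph{Case 4: all members of $C$ are monotone, and not all are affine.} By tameness and (P3), $N$ is a sublattice. If $0,1\notin N$, then no two elements of $N$ are disjoint, and Lemma~\ref{lem.disjoint} applies. Otherwise $0,1\in D$, and Lemma~\ref{lem.lattice} applies to $N\cup\{0,1\}$. The sublattice $\lambda_5(P)$ contains $0$ and $1$, so it is closed under all monotone functions. Hence it is a lift.
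\end{proof}

Using additional parameters with values $0$ and $1$ to select a case, we can combine the ten definitions into one first-order formula $\lambda^*$, which does not depend on $\Sigma$. The dichotomy now follows from Prop.~\ref{prop.chain} and Thms.~\ref{thm.wild} and~\ref{thm.tame}.

\begin{theorem}\label{thm.main}
For every finite set $\Sigma$ of closure conditions, the following are equivalent.
\begin{enumerate}
\item[(1)] $\Sigma$ is tame.
\item[(2)] $\lambda^*$ is a first-order canonical function for $\Sigma$.
\item[(3)] $\Sigma$ has some first-order canonical function.
\item[(4)] $\Log(\Sigma)$ is finitely axiomatizable.
\item[(5)] $\Log(\Sigma)$ is axiomatizable in finitely many variables.
\end{enumerate}
It is decidable whether they hold. If they do, one can compute $k$ such that $\ED+\mathrm{H}_k$ is sound and strongly complete for the $\Sigma$-frames.
\end{theorem}

In particular, the two cases involving only $(i)$ and $(n)$ that are left open in~\cite{Fan19} fall on the negative side.

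\begin{corollary}
Of the sixteen sets of conditions drawn from $(n)$, $(i)$, $(s)$, $(c)$, exactly $\{(i)\}$ and $\{(i),(n)\}$ have a contingency logic that is not finitely axiomatizable over $\ED$.
\end{corollary}

\section{Reflection: can the dichotomy be extended?}\label{sec.horn}

Closure conditions have only variables as premises. It is natural to hope for a similar criterion when the premises are arbitrary Boolean terms. In this section we show that no decidable criterion exists. The idea is that a condition can force $\neg t\in N$, after which $\Delta$ cannot see whether $t\in N$. Such hidden facts can carry a computation.

A \emph{Datalog program} $\Pi$ is a finite set of rules $R_1\bar v_1\land\dots\land R_l\bar v_l\to Q\bar v$, where the predicates have positive arity and the arguments are variables. Predicates occurring in conclusions are \emph{derived}, and the others are \emph{input} predicates. On a structure for the input predicates, the derived relations are computed in stages, starting from empty relations. The program is \emph{bounded} if the number of stages needed is bounded over all finite structures. Gaifman, Mairson, Sagiv and Vardi~\cite{GMSV} proved that boundedness is undecidable.

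\begin{theorem}\label{thm.undec}
It is undecidable, given a finite set $\Sigma$ of Horn conditions, whether $\Log(\Sigma)$ is finitely axiomatizable. The same holds for each of the other statements in Prop.~\ref{prop.chain}.
\end{theorem}

\begin{proof}
From $\Pi$ we compute a set $\Sigma$ that satisfies statement (1) of Prop.~\ref{prop.chain} if $\Pi$ is bounded, and fails statement (5) otherwise.

\medskip\noindent\emph{The coding.} Add a binary input predicate $\approx$ and, for each derived $Q$, an input predicate $U_Q$ of the same arity. Call an input structure \emph{rejected} if some $U_Q$ meets the computed relation $Q$.

Choose $m\geq7$ and pairwise disjoint three-element sets $I_{R,j}\subseteq\{1,\dots,m\}$, one for each predicate $R$ and each argument place $j$, leaving at least two numbers unused. Let $G$ be the path $1,2,\dots,m-1$ with an extra edge from $3$ to $m$. This graph has no isolated node and no nontrivial automorphism.

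A \emph{vertex} of a profile $(B,D)$ is a tuple $v=(v_1,\dots,v_m)$ of pairwise disjoint elements of $D$ such that $v_1\vee\dots\vee v_m\in D$, and $v_i\vee v_j\in D$ for all edges $ij$ of $G$. For a predicate $R$ of arity $r$ and vertices $\bar v=(v^1,\dots,v^r)$, put
$$[R\bar v]=\bigvee_{j\leq r}\ \bigvee_{i\in I_{R,j}}v^j_i.$$

We impose the following conditions on $N$, for all vertices of $(B,D)$, where $D=N\cup\neg N$. An input atom $R\bar v$ is read as $[R\bar v]\in D$ in a premise and as $[R\bar v]\in N$ in a conclusion. A derived atom $Q\bar v$ is always read as $[Q\bar v]\in N$.
\begin{itemize}
\item[(C1)] If $[R\bar v]=\neg[R'\bar w]$, or if $[R\bar v]=[R'\bar w]$ with $R\neq R'$, then $N=B$.
\item[(C2)] $\approx$ is an equivalence relation respected by the input predicates. For every predicate $R$, $[R\bar v]=[R\bar w]$ implies $v^j\approx w^j$ for all $j$.
\item[(C3)] $\neg[Q\bar v]\in N$ for every derived $Q$.
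\item[(C4)] The derived predicates respect $\approx$ and satisfy the rules of $\Pi$.
\item[(C5)] If $U_Q\bar v$ and $Q\bar v$, then $N=B$.
\end{itemize}
These amount to a finite set $\Sigma$ of Horn conditions. A premise $t\in D$ is split into the cases $t\in N$ and $\neg t\in N$. The conclusion $N=B$ is $z\in N$ for a fresh $z$. Equations among the premises can be combined into one equation $e(\bar x)=1$, which is removed by L\"owenheim's substitution~\cite{Rudeanu}. Namely, if it has no $0/1$-solution, the condition is vacuous. If it has a $0/1$-solution $\bar c$, substitute $(x_i\land e)\vee(c_i\setminus e)$ for $x_i$. This substitution sends every tuple to a solution and fixes every solution.

\medskip\noindent\emph{The lifts.} If $D=B$, then $B$ is a lift. Suppose $D\neq B$. Call the profile \emph{regular} if (C1)--(C3) hold with $D$ in place of $N$. Its vertices modulo $\approx$ then form an input structure $M(B,D)$, in which $R\bar v$ holds iff $[R\bar v]\in D$. We claim that the profile is liftable iff it is regular and $M(B,D)$ is not rejected, and that in this case
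$$N_0=D\setminus\{[Q\bar v]\mid Q\text{ is derived and }Q\bar v\text{ is not computed in }M(B,D)\}$$
is a lift.

Let $N$ be a lift. Then $N\neq B$, and regularity is immediate. By (C4), the relations given by $[Q\bar v]\in N$ include the computed ones. So $M(B,D)$ is not rejected, by (C5).

Conversely, assume regularity and non-rejection. By (C1) for $D$, no element $\neg[Q\bar v]$ is removed in forming $N_0$, and neither is any $[R\bar v]$ with $R$ an input predicate. Hence $N_0\cup\neg N_0=D$, and $N_0$ satisfies (C1)--(C3). By (C1)--(C3) for $D$, we have $[Q\bar v]\in N_0$ iff $Q\bar v$ is computed. This gives (C4) and (C5), and proves the claim.

\medskip\noindent\emph{Bounded programs.} Every derivation takes place in a finite substructure, so a bound on the stages also applies to infinite structures. The computed relations are then defined by fixed first-order formulas. So $N_0$ is first-order definable, uniformly in $(B,D)$, and $\Sigma$ has a first-order canonical function.

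\medskip\noindent\emph{Unbounded programs.} Fix $k$. On structures with at most $2^k$ elements, the computation ends within some number $K$ of stages. Choose a finite structure $M$, with universe $W$, in which some fact $Q\bar w$ is first computed after stage $K$. Let $U_Q=\{\bar w\}$, let the other $U_{Q'}$ be empty, and let $\approx$ be equality. Then $M$ is rejected, but no substructure with at most $2^k$ elements is.

Let $S$ be the disjoint union of $W\times\{1,\dots,m\}$ and an infinite set. Identify $w\in W$ with the tuple $(\{(w,1)\},\dots,\{(w,m)\})$. Let $D$ consist of the following finite sets and their complements:
\begin{itemize}
\item the singletons $\{(w,i)\}$, and the pairs $\{(w,i),(w,j)\}$ for edges $ij$ of $G$;
\item the \emph{blocks} $\{w\}\times\{1,\dots,m\}$;
\item the sets $[R\bar w]$, where $R$ is derived or $R\bar w$ is an input fact of $M$.
\end{itemize}
Sets of the last kind have between $3$ and $m-2$ elements.

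Each $w\in W$ is a vertex, and there are no others. Indeed, let $v$ be a vertex and put $v_0=\neg(v_1\vee\dots\vee v_m)$. Then $v_0,\dots,v_m$ are nonempty members of $D$ that partition $S$, so exactly one $v_j$ is cofinite. Its complement has at least $m$ elements. Hence the complement is a block, and the other parts are its singletons. If $j\neq0$, take a neighbor $i$ of $j$ in $G$. The complement of $v_i\vee v_j$ is then a member of $D$ with $m-1$ elements, which is impossible. So $j=0$, and $v_i=\{(w,\pi(i))\}$ for some $w$ and some permutation $\pi$. This $\pi$ maps edges to edges, so it is the identity.

The finite set $[R\bar w]$ determines $R$ and $\bar w$. It follows that $(\Pow(S),D)$ is regular and that $M(\Pow(S),D)$ is $M$. So the profile is not liftable. On the other hand, let $A$ be a subalgebra with $k$ generators. Then $D\cap A\neq A$, as $\emptyset\notin D$. The profile $(A,D\cap A)$ is regular, and its vertices are those $w$ whose components lie in $A$. There are at most $2^k$ of these. So its input structure is a substructure of $M$ that is not rejected, and it is liftable. Thus $(\Pow(S),D)$ is $k$-liftable, and statement (5) fails.
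\end{proof}

\section{Concluding Discussions}\label{sec.concl}

We classified all finite sets of closure conditions by the finite axiomatizability of their contingency logics. For these conditions, the method of Kuhn and Fan turns out to be exhaustive: whenever a finite system exists, its completeness can be proved with a definable canonical function, and three new definitions are enough to supplement the two already known. Lemma~\ref{lem.kuhn} also explains why Kuhn's function works so widely. It is an intersection of copies of the unknown neighborhood family, each taken modulo a contingent proposition, and so it keeps every closure property of that family.

Our negative results concern systems whose rules are modus ponens and RE$\Delta$. They say nothing about calculi with further rules. Nor have we treated conditions that mention the state itself, conditions that forbid a set from being a neighborhood, or axioms with nested modalities.

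Two questions remain. The proof of Thm.~\ref{thm.main} computes a sufficient $k$ by proof search, and it would be useful to know the least one. Moreover, finite axiomatizability coincides with the existence of a first-order canonical function both for closure conditions and for the Horn conditions constructed in Section~\ref{sec.horn}. We do not know whether this is so for all finite sets of Horn conditions.

\end{document}
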